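# Fast Approximate Corner Cutting for Pascal, Diffusion, and Well-Conditioned Totally Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corner-cutting algorithm, such as De Casteljau's, uses only convex combinations of neighboring points. It is stable and shape preserving, but on $n$ points it generally takes $\Theta(n^2)$ steps. We show that every nonsingular stochastic totally nonnegative $n\times n$ matrix $A$ is within $\varepsilon$, in the $\infty$-norm, of a product of $O((n+\log(1/\det A))\log^2(n/\varepsilon))$ corner cuts. This is nearly linear whenever $A$ is polynomially conditioned. We then obtain corner-cutting algorithms of length $n\log^{O(1)}(n/\varepsilon)$ for two exponentially ill-conditioned families. The first consists of the Bernstein matrices, including the normalized Pascal matrix, for which exact corner cutting needs $\Omega(n^2)$ steps. The second consists of the propagators of symmetric, uniformly elliptic diffusions on a path, with rough time-dependent coefficients. All weights are precomputed from the matrix and $\varepsilon$.

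## 1. Introduction

This paper removes the quadratic cost of corner cutting, up to a prescribed error, for three families of matrices. Our main result (Theorem 4.2) is that the determinant controls this cost. A nonsingular stochastic totally nonnegative matrix $A$ may have $n(n-1)$ free parameters, yet it can be approximated to accuracy $\varepsilon$ by
$$O\big((n+\log(1/\det A))\log^2(n/\varepsilon)\big)$$
cuts performed in place. No smoothness or algebraic structure is assumed. Combining this with a multilevel quadrature, we obtain corner-cutting algorithms of length $O(n\log^9(n/\varepsilon))$ for Bézier subdivision (Theorem 6.3). We also obtain length $O(n\log^{19}(n/\varepsilon))$ for symmetric, uniformly elliptic diffusion on a path, over any time interval (Theorem 7.1).

Corner cutting is valued in computer-aided design because it is stable and variation diminishing: the output polygon crosses no hyperplane more often than the input does [2]. The same property prevents spurious oscillations in diffusion problems. Potter and Duraiswami [1] accelerated De Casteljau's algorithm by merging its bidiagonal factors into convolutions and applying the FFT. This gains speed, but gives up the structure that guarantees these properties. We show that the structure can be kept at nearly linear cost.

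Our results are asymptotic. The constants and exponents in Sections 6 and 7 are large, and we claim no speed advantage over the FFT. We do not settle the case of an arbitrary totally nonnegative matrix.

Sections 2 and 3 fix notation and review earlier work. Section 4 proves the main theorem, and Section 5 treats rounding errors and lower bounds. Sections 6 and 7 contain the two applications.

## 2. Notation

Indices start at zero, $n\ge2$, and $0<\varepsilon\le1/2$. The norm $\|A\|$ is the largest absolute row sum, and $A[X,Y]$ is the submatrix with rows $X$ and columns $Y$. A matrix is *stochastic* if it is nonnegative with row sums one. It is *totally nonnegative* (TN) if all its minors are nonnegative. We write $\Delta(A)=\ln(1/\det A)$, which is nonnegative for a nonsingular stochastic TN matrix.

**Definition 2.1.** A *corner-cutting algorithm* acts on a list $(x_i)$ by a fixed sequence of steps. Each step duplicates an entry next to itself, deletes an entry, or is a *cut*
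$$x_i\gets(1-\theta)x_i+\theta x_{i\pm1},\qquad 0\le\theta\le1.$$
With the minus sign this is a *left cut at level $i$*, and with the plus sign a *right cut*. The *length* is the number of steps. The algorithm *$\varepsilon$-approximates* $A$ if its matrix $\tilde A$ satisfies $\|A-\tilde A\|\le\varepsilon$.

Each step has a stochastic TN matrix. By Cauchy–Binet, $\tilde A$ is stochastic and TN, so it is exactly variation diminishing.

De Casteljau's algorithm uses $n(n-1)/2$ left cuts to apply the $n\times n$ *Bernstein matrix*
$$\mathcal B^{(t)}_{ij}=\binom ij t^j(1-t)^{i-j},\qquad 0\le t\le1.$$
The *normalized Pascal matrix* of [1] is $Q_n=\mathcal B^{(1/2)}$.

It is convenient to allow unnormalized weights. A *weighted algorithm* uses updates $x_i\gets ax_i+bx_{i\pm1}$ with $a,b\ge0$, nonnegative diagonal scalings, insertions of zeros, and deletions. The homogeneous coordinates used for rational curves convert it to corner cutting.

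**Lemma 2.2.** *Suppose a weighted algorithm has matrix $M$, and $\|M-A\|\le\gamma<1$ with $A$ stochastic. Then $\operatorname{diag}(M\mathbf 1)^{-1}M$ is within $2\gamma$ of $A$, and is the matrix of a corner-cutting algorithm. Each update becomes a cut with the same position and direction, insertions become duplications, and scalings disappear.*

*Proof.* Run the weighted algorithm on $x$ and on $\mathbf 1$, and call the current lists $y$ and $\omega$. We maintain a list $z$ with $y_i=\omega_iz_i$, starting from $z=x$.

An update is matched by the cut with $\theta=b\omega_{i\pm1}/(a\omega_i+b\omega_{i\pm1})$, where $0/0=0$. A scaling requires no action. An inserted zero has $\omega_i=0$, so we may duplicate either neighbor.

Finally, normalizing row $i$ of $M$ changes it by $|1-(M\mathbf 1)_i|\le\gamma$ in the $1$-norm. ∎

We use two classical determinant bounds. For TN matrices $F,G$ and index sets of equal size, Cauchy–Binet gives
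$$\det (FG)[X,Y]\ge\det F[X,Z]\,\det G[Z,Y].\tag{2.1}$$
For a TN matrix $G$ with strictly diagonally dominant rows, Ostrowski's inequality gives
$$\det G\ge\prod_i\Big(G_{ii}-\sum_{j\ne i}G_{ij}\Big).\tag{2.2}$$

## 3. Prior Art

### 3.1. Quadratic Algorithms

Whitney [3] and Loewner [4] showed that a nonsingular TN matrix factors as $LDU$, where $D$ is positive and diagonal, and each of $L$ and $U^\top$ is a product of at most $n(n-1)/2$ matrices $I+ae_ie_{i-1}^\top$ with $a\ge0$. Lemma 2.2 with $\gamma=0$ gives the form used by Goodman and Micchelli [2].

**Theorem 3.1.** *Every nonsingular stochastic TN matrix is $LU$, where $L$ is a product of at most $n(n-1)/2$ left cuts and $U$ is a product of at most $n(n-1)/2$ right cuts.*

These factorizations underlie accurate computation with TN matrices [5]. Shorter exact factorizations are available for banded matrices; see [6] for recent work. However, truncating a TN matrix to a band can destroy total nonnegativity.

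### 3.2. Fast Algorithms and Splitting Methods

The $O(n\log^2n)$ recursion of [1], the fast Gauss transform [7], and Moroz's polynomial approximations [8] achieve nearly linear cost using signed or complex coefficients. They do not produce corner-cutting algorithms.

The usual way to produce short positive products is splitting, which meets order barriers [9, 10]. For example, suppose $s$ translation-invariant sweeps, with symbol $\prod_j(1-\theta_j+\theta_jz)$, match the first three coefficients of $e^{z-1}$ to within $\varepsilon$. Taking logarithms shows that $a_j=\theta_j/(1-\theta_j)$ satisfy $\sum a_j=1+O(\varepsilon)$ and $\sum a_j^2=O(\varepsilon)$. Hence $s=\Omega(1/\varepsilon)$. The corresponding $n\times n$ matrix, with absorption at index $0$, has $\Delta=n-1$. Theorem 4.2 therefore needs only $O(\log^2(n/\varepsilon))$ cuts per point.

Our tool is Carathéodory's elimination of points from a positive quadrature. Its use for iterated integrals is familiar from cubature on Wiener space [11]. Coarsening a diffusion as time grows is likewise familiar, for example from diffusion wavelets [12]. We know of no earlier use of these ideas that yields corner-cutting algorithms of nearly linear length.

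## 4. Short Corner-Cutting Algorithms

In a product of left cuts, data crosses each level at most once. The product is therefore jointly affine in all the subdiagonal weights at one level. We use this to remove one cut at a time.

**Lemma 4.1.** *Let $k$ be a positive integer with $\gamma=2k2^{-k}<1$. Let $L$ be a nonsingular product of $S$ left cuts on $n$ points, where*
$$S\ge(k^2+2)\,(n+6\Delta(L)).$$
*Then there is a nonsingular product $L'$ of at most $S-1$ left cuts with*
$$\|L-L'\|\le2\gamma,\qquad \Delta(L')\le\Delta(L)+n\gamma.$$

*Proof.* Write $L=C_1\cdots C_S$, where $C_s$ has weight $\theta_s$. Since $\det C_s=1-\theta_s$, we have $\sum_s\theta_s\le\Delta(L)$.

*Choosing a group.* At each level, divide the cuts in order into groups of $k^2+2$, ignoring any remainder. There are more than $S/(k^2+2)-n\ge6\Delta(L)$ groups.

The *span* of a group is the interval of indices $s$ from its first member to its last. The *load* of a group at level $p$ is the sum of $\theta_s$ over the cuts in its span whose levels lie in $[p-k,p+k]$.

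Groups at the same level have disjoint spans. Each cut therefore contributes to at most $2k+1$ loads, and the loads sum to at most $3k\Delta(L)$. Some group $R$ has load at most $k/2$. Let $p$ be its level and $[a,b]$ its span.

*Changing its weights.* For $s\in R$, add $c_s$ to the $(p,p-1)$ entry of $C_s$, leaving the diagonal unchanged. An entry of $C_a\cdots C_b$ is a sum over nonincreasing paths of indices, and each path passes from $p$ to $p-1$ at most once. The change in this product is thus exactly
$$\sum_{s\in R}c_su_sv_s^\top,\qquad u_s=C_a\cdots C_{s-1}e_p,\quad v_s^\top=e_{p-1}^\top C_{s+1}\cdots C_b.\tag{4.1}$$
Here $\|u_s\|_\infty\le1$ and $\|v_s\|_1=1$.

*Localizing.* Let $m_j$ be the total weight of the cuts at level $j$ within the span. Regard the $C_s$ as successive transition matrices of a Markov chain. Given its history up to arrival at $j$, the chain descends from $j$ during the span with probability at most $m_j$. By the arithmetic–geometric mean inequality,
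$$(u_s)_i\le\prod_{j=1}^km_{p+j}\le2^{-k}\quad(i\ge p+k),\qquad \sum_{i<p-k}(v_s)_i\le\prod_{j=1}^km_{p-j}\le2^{-k}.$$
Let $\bar u_s$ be the restriction of $u_s$ to $[p,p+k-1]$, and $\bar v_s$ the restriction of $v_s$ to $[p-k,p-1]$. Then
$$\|u_sv_s^\top-\bar u_s\bar v_s^\top\|\le2^{1-k}.$$

*Eliminating a cut.* The matrices $\bar u_s\bar v_s^\top$ lie in a space of dimension at most $k^2$. Since $|R|=k^2+2$, there is a nonzero vector $c$ with
$$\sum_{s\in R}c_s\bar u_s\bar v_s^\top=0,\qquad\sum_{s\in R}c_s=0.\tag{4.2}$$
Scale $c$ so that all $\theta_s+c_s$ are nonnegative and one vanishes. Then $\sum|c_s|\le2m_p\le k$, so (4.1) has norm at most $\gamma$.

The factors outside the span are stochastic, so the modified product $M$ satisfies $\|M-L\|\le\gamma$. Also $\det M=\det L$, and one factor of $M$ is now diagonal. Lemma 2.2 gives $L'$ with at most $S-1$ left cuts. The row sums of $M$ are at most $1+\gamma$, so $\det L'\ge e^{-n\gamma}\det L$. ∎

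**Theorem 4.2 (Main theorem).** *Let $A$ be a nonsingular stochastic TN matrix of order $n$. Let $k=O(\log(n/\varepsilon))$ be the least positive integer with $2^k\ge4n^2k/\varepsilon$. Then there is a product $\tilde A$ of at most*
$$6(k^2+2)\,(n+\Delta(A))$$
*cuts with $\|A-\tilde A\|\le\varepsilon$.*

*Proof.* Factor $A=LU$ by Theorem 3.1, so that $\Delta(L)+\Delta(U)=\Delta(A)$. Apply Lemma 4.1 to $L$ for as long as its hypothesis holds. Do the same for $U$, with the order of the coordinates reversed.

Each factor undergoes at most $n^2/2$ reductions. All the matrices are stochastic, so the total error is at most $2n^2\gamma\le\varepsilon$. The sum of the two values of $\Delta$ increases by at most $n^3\gamma\le n/2$. At termination, the number of cuts is therefore less than $(k^2+2)(2n+6\Delta(A)+3n)$. ∎

The proof is constructive. Each reduction solves the small linear system (4.2), so the cuts can be precomputed in $\operatorname{poly}(n,\log(1/\varepsilon))$ exact arithmetic operations.

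**Corollary 4.3 (multiplication and inversion).** *Let $A$ be any nonsingular TN matrix, and let $\kappa=\|A\|\|A^{-1}\|$. There is a product $\tilde A$ of a positive diagonal matrix and*
$$O\big(n(1+\log\kappa)\log^2(n\kappa/\varepsilon)\big)$$
*cuts with $\|A^{-1}\tilde A-I\|\le\varepsilon$. Both $\tilde A$ and $\tilde A^{-1}$ can be applied in place at this cost.*

*Proof.* Write $A=DA_0$ with $D=\operatorname{diag}(A\mathbf 1)$. Then $A_0$ is stochastic and $\|A_0^{-1}\|\le\kappa$. Its eigenvalues have modulus at least $1/\kappa$, so $\Delta(A_0)\le n\ln\kappa$. Apply Theorem 4.2 to $A_0$ with accuracy $\varepsilon/\kappa$. To apply the inverse, undo the steps in reverse order. ∎

### 4.1. Multilevel Algorithms

The Pascal matrix has $\Delta(Q_n)=\Theta(n^2)$, so Theorem 4.2 alone gains nothing for it. We will factor such a matrix, replace the sums between factors by sparse positive quadratures, and apply the theorem to the submatrices that remain.

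**Lemma 4.4.** *Let $A=A_1\cdots A_K$ and $A_j=A_j'A_j''$, where all factors are stochastic $n\times n$ matrices. Put $\gamma=\varepsilon/(8K)$. Let $X_j,Y_j$ be index sets, with $X_1$ and $Y_K$ containing all indices. Assume:*

*(a) Each $A_j[X_j,Y_j]$ consists of some of the rows of a square TN matrix with row sums at most one and determinant at least $e^{-\Delta}$.*

*(b) For $j<K$ there is a diagonal matrix $W_j$, with entries in $[0,n]$ and support in $Y_j\cap X_{j+1}$, such that*
$$\|A_j''W_jA_{j+1}'-A_j''A_{j+1}'\|\le\gamma.$$

*Then $A$ is $\varepsilon$-approximated by a corner-cutting algorithm of length $O(K(n+\Delta)\log^2(n/\gamma))$.*

*Proof.* By (b), the matrix $\hat A=A_1W_1A_2\cdots W_{K-1}A_K$ is within $(1+\gamma)^K-1$ of $A$. Set $W_K=I$ and let $X_{K+1}$ contain all indices. Then
$$\hat A=M_1\cdots M_K,\qquad M_j=A_j[X_j,Y_j]\;W_j[Y_j,X_{j+1}].$$
Applying (b) to the vector $\mathbf 1$ shows that $\|M_j\|\le1+\gamma$.

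Normalizing the rows of the square matrix in (a) cannot decrease its determinant. Theorem 4.2, followed by a scaling and deletions, thus gives a weighted algorithm within $\gamma/n$ of $A_j[X_j,Y_j]$. This changes $M_j$ by at most $\gamma$. The matrix $W_j[Y_j,X_{j+1}]$ needs one scaling and $O(n)$ insertions and deletions.

The total error is at most $(1+2\gamma)^K-1\le4K\gamma=\varepsilon/2$. Now apply Lemma 2.2. ∎

In both applications the factors come from a *graded partition* of a time interval. We divide the interval into at least two equal pieces, then repeatedly bisect the first piece and the last piece. Adjacent pieces differ in length by a factor of at most two.

## 5. Stability and Lower Bounds

**Note (rounding errors).** Use floating-point arithmetic with unit roundoff $u$ and no overflow or underflow, and round both weights of each cut. A cut then commits an error of at most $(1+u)^3-1$ times the largest current magnitude. Later exact steps do not amplify this error. An $\varepsilon$-approximation with $S$ cuts therefore returns $\hat y$ with
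$$\|\hat y-Ax\|_\infty\le\big(\varepsilon+(1+u)^{3S}-1\big)\|x\|_\infty.$$

We next show that approximation is necessary, and that the cost must in general grow with the accuracy.

**Theorem 5.1.**

*(i) For $0<t<1$, a corner-cutting algorithm with matrix exactly $\mathcal B^{(t)}$ has at least $\lfloor n/3\rfloor^2$ cuts.*

*(ii) If $3k$ divides $n$, every $2^{-8k}$-approximation of the $n\times n$ matrix $\operatorname{diag}(Q_{3k},\dots,Q_{3k})$ has at least $nk/3$ cuts.*

*Proof.* Suppose the matrix of an algorithm has a nonzero minor. Cauchy–Binet gives a family of disjoint paths through the nonzero entries of the steps, leading from the outputs of the minor back to its inputs. No step can reverse the strict order of two paths.

Take two such families. If a path from the first and a path from the second begin and end in opposite orders, they must coincide and later separate. They can separate only in the modified row of a cut, and that row carries at most one path of each family. The number of cuts is therefore at least the number of such pairs.

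In $Q_{3k}$, consider the two blocks
$$[k,2k)\times[k,2k)\qquad\text{and}\qquad[2k,3k)\times[0,k).$$
The inverse of the first is a block of $Q_{3k}^{-1}$, whose entries are $\pm2^j\binom ij$. It has norm at most $3^{2k}$.

By Vandermonde's identity, the second block is $DPT$. Here $D=\operatorname{diag}(2^{-2k-a})_{a<k}$, $P_{ab}=\binom ab$, and $T$ is the upper triangular Toeplitz matrix of $(1+z)^{2k}$. Its inverse has norm at most $2^{3k}2^k2^{3k}=2^{7k}$.

Both blocks are thus nonsingular, and they give $k^2$ pairs. Part (i) follows with $k=\lfloor n/3\rfloor$, because $\mathcal B^{(t)}$ is a positive diagonal scaling of $Q_n$.

For (ii), take the union of each kind of block over all $n/(3k)$ copies. Both submatrices stay nonsingular under perturbations of norm $2^{-8k}$, and each copy contributes $k^2$ pairs. ∎

## 6. Bézier Curve Subdivision

The matrix $\mathcal B^{(t)}$ maps the control points of a Bézier curve to those of its restriction to $[0,t]$. Let $B(\tau)$ be the infinite Bernstein matrix with $t=e^{-\tau}$. It is lower triangular, and $B(\sigma)B(\tau)=B(\sigma+\tau)$.

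From now on, $k=\lceil C_0\ln(n/\varepsilon)\rceil$ for a sufficiently large constant $C_0$. The positive constants $c,C$, and the implied constants in bounds written in terms of $k$, do not depend on $C_0$.

For $0<\tau\le1/4$, put
$$m=\lceil k^6/\tau\rceil,\qquad h(x)=\sqrt{x\tau}/k^2.$$
For $x\ge m$ we have $k\le h(x)\le x/100$. A *$\tau$-mesh* is an infinite set of nonnegative integers that contains $0,\dots,m$, and whose consecutive elements $x<x'$ with $x\ge m$ satisfy
$$h(x)\le x'-x\le3h(x).$$

**Lemma 6.1.** *For each $\tau$-mesh $X$ there is an infinite set $Y\supseteq\{0,\dots,m\}$ whose gap after each element $y\ge m$ is at most $5h(y)$, and such that $B(\tau)[X\cap[0,n),\,Y\cap[0,n)]$ satisfies condition (a) of Lemma 4.4 with $\Delta=O(nk^6)$.*

*Proof.* For $0\le s\le k^6$, define
$$z_s(x)=\begin{cases}x,&x\le m,\\ m+\lfloor e^{-s\tau/k^6}(x-m)\rfloor,&x>m,\end{cases}\qquad Y=z_{k^6}(X).$$
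Since $e^{-\tau}\ge3/4$, we have $x/2\le z_s(x)\le x$. For consecutive elements $m\le x<x'$ of $X$,
$$h(x)/2\le z_s(x')-z_s(x)\le3h(x)+1.\tag{6.1}$$
This gives the bound on the gaps of $Y$.

Let $X^*=\{x\in X:z_{k^6}(x)<n\}$. It contains $X\cap[0,n)$ and lies in $[0,2n)$. By (2.1), it suffices to prove that each matrix
$$G_s=B(\tau/k^6)[z_s(X^*),z_{s+1}(X^*)],\qquad 0\le s<k^6,$$
has determinant at least $e^{-Cn}$.

The matrix $G_s$ is block lower triangular. Its block with $x\le m$ is triangular, with diagonal entries $e^{-x\tau/k^6}\ge e^{-2}$. The other block has order at most $2n/k$. We show that it is diagonally dominant.

Fix $x>m$, and put $z=z_s(x)$ and $h=h(x)$. Row $z$ of $B(\tau/k^6)$ is the distribution of $z-D$, where $D$ is binomial with $z$ trials and success probability $\delta=1-e^{-\tau/k^6}$. Its mean $\mu=z\delta$ satisfies
$$1/2\le\mu\le h^2/k^2.$$

The diagonal entry is $\Pr(D=d)$ with $d=z_s(x)-z_{s+1}(x)\ge0$. Since $m\delta\le2$, we have $|d-\mu|\le3$. A mode of $D$ lies within $1$ of $\mu$ and has probability at least $1/(2n)$. For $j\ge0$ with $|j-\mu|\le3$,
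$$\frac{\Pr(D=j+1)}{\Pr(D=j)}=\frac{(z-j)\delta}{(j+1)(1-\delta)}\in[1/18,\,6].$$
The diagonal entry is therefore at least $c/n$.

By (6.1), every other column is at distance at least $h/3$ from the diagonal one, and so requires $|D-\mu|\ge h/4$. Bernstein's tail inequality bounds the off-diagonal sum by
$$2\exp\Big(-\frac{(h/4)^2}{2(\mu+h/12)}\Big)\le2e^{-k/16}\le\frac c{2n}.$$
By (2.2), this block has determinant at least $(c/2n)^{2n/k}\ge e^{-Cn}$. ∎

**Lemma 6.2.** *Let $Y$ be as in Lemma 6.1, and let $\tau'\in[\tau/2,2\tau]$ with $\tau'\le1/4$. There are a $\tau'$-mesh $X'$ and a diagonal matrix $W$, with entries in $[0,n]$ and support in $Y\cap X'$, such that the leading $n\times n$ sections satisfy*
$$\|B(\tau/2)\,W\,B(\tau'/2)-B(\tau/2)B(\tau'/2)\|\le12n^22^{-k}.$$

*Proof. The mesh.* Let $m',h'$ correspond to $\tau'$, and put $\nu(x)=x+\lceil h'(x)\rceil$. Set $y_0=m'$, and let $y_{i+1}$ be the least element of $Y$ that is at least $\nu(y_i)$.

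Start from $\{0,\dots,m'\}\cup\{y_i\}$. Whenever consecutive elements $m'\le x<x'$ satisfy $x'\ge\nu(\nu(x))$, insert $\nu(x)$. The result is a $\tau'$-mesh $X'$.

Put $m_0=\min(m,m')$. The set $Z=Y\cap X'$ contains $Y\cap[0,m']$ and every $y_i$ with $i\ge1$. Hence it contains $0,\dots,m_0$, and its gap after each element $z\ge m_0$ is $O(h(z))$.

Give weight one to the indices up to $m_0$. Cover the remaining indices below $n$ by consecutive windows
$$J=\{a,\dots,a+\ell\},\qquad \ell=\lceil k^{1/4}\sqrt{a\tau}\rceil.$$
Since $a\tau\ge k^6/2$, we have $\ell\le a<n$. Every point of $J$ is within $g=C\ell k^{-9/4}$ of $Z\cap J$, and $g\ge1$.

*The quadrature.* We claim that nonnegative weights on $Z\cap J$ reproduce $\sum_{j\in J}f(j)$ for every real polynomial $f$ of degree less than $2k$. By Farkas' lemma, it suffices to show that this sum is nonnegative whenever $f\ge0$ on $Z\cap J$.

Let $V=\int_a^{a+\ell}|f'|$. The $L^1$ Markov inequality [13] states that $V\le Ck^2\ell^{-1}\int_a^{a+\ell}|f|$. Comparing values at nearby points gives
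$$\sum_{j\in J}|f(j)|\ge\int_a^{a+\ell}|f|-V,\qquad \sum_{j\in J}\max(-f(j),0)\le(2g+1)V.$$
Thus $\sum_Jf\ge\int|f|-(4g+3)V\ge0$, because $gk^2/\ell=O(k^{-1/4})$. This proves the claim. The weights sum to $|J|\le n$.

*The error.* Let $\sigma$ be $\tau/2$ or $\tau'/2$, and let $t=e^{-\sigma}$. Then $t(1-t)\ge\tau/8$. Row $i$ of $B(\sigma)$ lists the coefficients of $\phi(\zeta)^i$, where $\phi(\zeta)=1-t+t\zeta$. On $|\zeta|=1$, with $\rho=|\zeta-1|$,
$$|\phi|^2=1-t(1-t)\rho^2,\qquad|\phi-1|\le\rho.$$
By Cauchy's formula, for row indices at least $a$, a $k$th forward difference of $B(\sigma)$ in either index is bounded by
$$\max_{\rho\ge0}\rho^ke^{-a\tau\rho^2/16}\le\big(3k/(a\tau)\big)^{k/2}.$$
Rows with index below $a$ vanish on $J$. Newton's interpolation formula now shows that $j\mapsto B(\sigma)_{ij}$ and $j\mapsto B(\sigma)_{jl}$ agree on $J$ with polynomials of degree less than $k$, up to an error
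$$\binom\ell k\big(3k/(a\tau)\big)^{k/2}\le(10k^{-1/4})^k\le2^{-k}.$$

Hence $j\mapsto B(\tau/2)_{ij}B(\tau'/2)_{jl}$ is within $3\cdot2^{-k}$ of a polynomial of degree less than $2k$. The quadrature error on $J$ is at most $6|J|2^{-k}$. The windows have total size at most $2n$, and indices $j\ge n$ contribute nothing when $i<n$. Summing over the windows and over $l<n$ proves the bound. ∎

**Theorem 6.3.** *For every $t\in[0,1]$, the matrix $\mathcal B^{(t)}$ is $\varepsilon$-approximated by a corner-cutting algorithm of length $O(n\log^9(n/\varepsilon))$, uniformly in $t$. In particular, this holds for $Q_n$.*

*Proof.* The case $t=1$ is trivial. If $t\le\varepsilon/(2n)$, output $n$ copies of $x_0$.

Otherwise, take a graded partition $\ln(1/t)=\tau_1+\dots+\tau_K$ with all $\tau_j\le1/4$, with $\tau_1,\tau_K\le1/n$, and with $K=O(\log(n/\varepsilon))$. Let $A_j'=A_j''$ be the leading $n\times n$ section of $B(\tau_j/2)$.

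Starting from any $\tau_1$-mesh, apply Lemmas 6.1 and 6.2 alternately, and intersect the resulting sets with $[0,n)$. The first and last steps have $m\ge n$, so $X_1$ and $Y_K$ contain all indices. For large $C_0$ we have $12n^22^{-k}\le\varepsilon/(8K)$. Lemma 4.4 gives length $O(k\cdot nk^6\cdot k^2)$. ∎

## 7. Diffusion with Rough Coefficients

The method does not need an explicit formula for the matrix. Consider the walk on $\{0,\dots,n-1\}$ that crosses the edge $\{i,i+1\}$, in either direction, at rate $a_i(s)\in[1,\Lambda]$. The rates are piecewise constant in time and otherwise arbitrary. The transition matrices $P(s,s')$ are the propagators of the semidiscrete heat equation. Constants in this section may depend on $\Lambda$.

These matrices are doubly stochastic, and their transposes correspond to the time-reversed rates. By the Karlin–McGregor theorem [14], $\det P[X,Y]$ is the probability that independent walkers move from $X$ to $Y$ without meeting. In particular, $P$ is TN.

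We use the Nash–Aronson estimates. With $r=\max(1,\sqrt{s'-s})\le n$,
$$P(s,s')_{ij}\le\frac Cr\,e^{-c|i-j|/r},\qquad P(s,s')_{ij}\ge\frac cr\ \text{ if }|i-j|\le\sqrt{s'-s}.\tag{7.1}$$
For the infinite lattice, see [15, Appendix B] and [16]. To pass to the path, extend the rates by reflection, with rate one on the mirror edges, and fold the walk. The preimages of $j$ form two progressions of step $2n$, and none is closer to $i$ than $j$ is. So the estimates persist.

**Theorem 7.1.** *For all such rates and all $T>0$, the matrix $P(0,T)$ is $\varepsilon$-approximated by a corner-cutting algorithm of length $O_\Lambda(n\log^{19}(n/\varepsilon))$.*

*Proof.* Every generator is symmetric with spectral gap at least $n^{-2}$. If $T\ge n^2\ln(n/\varepsilon)$, it therefore suffices to output $n$ copies of the mean, which takes $O(n)$ steps.

Otherwise, take a graded partition of $[0,T]$ into $K=O(\log(n/\varepsilon))$ pieces of lengths $\tau_j\le n^2$, with $\tau_1,\tau_K\le1$. Let $A_j',A_j''$ be the transition matrices over the two halves of piece $j$, and put $\ell_j=\lceil\sqrt{\tau_j}\rceil$. We verify the conditions of Lemma 4.4.

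*Condition (b).* Divide the indices into windows of length $\ell=\ell_j$, the last possibly shorter. Fix a window $J$, and let $\hat J$ be its $k\ell$-neighborhood. Split $A_{j+1}'$ into $k$ factors of equal duration, and restrict each to $\hat J\times\hat J$. By (7.1), this changes the entries in rows $J$ of the product by at most $Cke^{-ck}$.

Each restricted factor has entries $O(\sqrt k/\ell)$ and row sums at most one, so its squared Frobenius norm is $O(k^{3/2})$. It is therefore the sum of a matrix of rank $O(k^{3/2})$ and a matrix of spectral norm at most $1/2$. Multiplying the $k$ factors shows that $A_{j+1}'[J,:]$ is entrywise within
$$\eta=Cke^{-ck}+2^{-k}$$
of a matrix of rank $R=O(k^{5/2})$. By time reversal, the same holds for $A_j''[:,J]$.

The product of these two approximations is a sum of $|J|$ rank-one matrices in a space of dimension at most $R^2$. Carathéodory's theorem reproduces this sum with at most $R^2+1$ nonzero, nonnegative weights of total $|J|$. These weights define $W_j$ on $J$.

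The error in (b) is at most $6n^2\eta\le\varepsilon/(8K)$. The support $Z_j$ of $W_j$ has $O(k^5)$ points in each window.

*Condition (a).* Fix $j$ and put $\ell=\ell_j$. If $\ell\le k^8$, let $X_j$ and $Y_j$ contain all indices. Liouville's formula gives $\Delta(A_j)\le2\Lambda n\tau_j=O(nk^{16})$. This case includes $j=1$ and $j=K$.

Otherwise, divide the indices into cells with lengths in $[\ell,2\ell]$. Each cell meets $O(1)$ windows from each of the two adjacent junctions. We can thus enlarge $Z_{j-1}$ and $Z_j$ to sets $X_j$ and $Y_j$ with exactly $k^6$ points in each cell. Let $E$ also have $k^6$ points in each cell, with all gaps at least $g=\lfloor\ell/k^6\rfloor$.

We move walkers from $X_j$ to $E$, let them wait, and move them to $Y_j$. This is done in rounds, each with determinant at least $(c/n)^n$.

List $X_j=\{x_a\}$ and $E=\{e_a\}$ in increasing order, and set
$$z_a(q)=\Big\lfloor x_a+\frac{q}{2\ell}(e_a-x_a)\Big\rfloor,\qquad q=0,\dots,2\ell.$$
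Then $|z_a(q)-z_a(q')|\le|q-q'|$, and the gaps in configuration $q$ are at least $\max(1,q/(4k^6))$.

- **While $q<4k^7$,** advance $q$ by one in unit time. Give each required jump its own time slot of length $1/n$. Take the right-movers from right to left, then the left-movers from left to right, and allow no other jumps. There are no collisions, and this event has probability at least $(e^{-2\Lambda}/n)^n$.

- **Once $q\ge4k^7$,** put $r=\lfloor q/(4k^7)\rfloor$ and advance to $\min(q+r,2\ell)$ in time $r^2$. Each walker moves at most $r$, and the gaps are at least $kr$. By (7.1), the diagonal entries are at least $c/n$ and the off-diagonal row sums are at most $Ce^{-ck}$. Hence (2.2) applies.

This takes $O(k^8)$ rounds, with total duration $O(k^7+\ell^2/k^7)\le\tau_j/4$. The same construction, run backwards, leads from $E$ to $Y_j$.

Spend the remaining time at $E$, in $O(k^{14})$ rounds of duration at most $(g/k)^2$. The same diagonal dominance holds in these rounds. By (2.1),
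$$\det A_j[X_j,Y_j]\ge\exp(-O(nk^{15})).$$

Lemma 4.4 now applies with $\Delta=O(nk^{16})$, and gives length $O(nk^{19})$. ∎

## 8. Conclusion

We showed that $O((n+\log(1/\det A))\log^2(n/\varepsilon))$ corner cuts approximate any nonsingular stochastic TN matrix. Positive quadrature extends the nearly linear bound to Bernstein matrices and to symmetric, uniformly elliptic diffusions on a path. For the Pascal matrix, De Casteljau's quadratic cost is optimal in order among exact corner-cutting algorithms, while $n\log^{O(1)}n$ steps suffice for any fixed inverse-polynomial error.

Two questions remain:

- Does every stochastic TN matrix have an $\varepsilon$-approximation of length $n\log^{O(1)}(n/\varepsilon)$? Our argument fails for chains of weakly coupled, rapidly mixing clusters. There the quadrature keeps several points in each cluster, which makes the determinant in Lemma 4.4(a) too small.
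- What is the correct power of the logarithm? Theorem 5.1 shows that at least one factor of $\log(1/\varepsilon)$ is needed in general. We have not optimized the exponents in Sections 6 and 7, and have run no numerical experiments.
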